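# Asynchronous ridgeless regression with smooth Matérn kernels: nearly quadratic in $n$, polynomial in $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The rates of iterative solvers for kernel ridgeless regression, including the AsyncEigenPro algorithm of Giri, Belkin and Pandit, are governed by the smallest eigenvalue of the kernel matrix. We remove this obstacle for Matérn kernels of every fixed smoothness $\nu$. For any $n$ points in $\mathbb R^d$ at mutual distance at least $1/\Delta$, we construct a randomized preconditioner with which $\mathrm{polylog}(n\Delta)\log(1/\epsilon)$ epochs reach relative error $\epsilon$, whatever the dimension. Including setup, the method takes $n^2(d+d^{\lceil\nu\rceil-1})$ exact arithmetic operations, up to logarithmic factors. For the Matérn-3/2 kernel this is the cost of evaluating the kernel matrix entry by entry.

After a synchronous setup, the iteration is lock-free and allows inconsistent reads. Its speedup is linear, up to logarithms, on as many as $\min\{\sqrt n,\,n/d^{\lceil\nu\rceil-1}\}$ processors of comparable speed, provided delays are independent of the samples and at most proportional to the number of processors. For $1<\nu<2$ we also prove that no preconditioner with a sparse factor has such a guarantee.

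## 1 Introduction

Let $x_1,\dots,x_n\in\mathbb R^d$, $n\ge2$, be distinct points with targets $y\in\mathbb R^n$. For a kernel $k$ with RKHS $\mathcal H$ and kernel matrix $\mathbf K$, the interpolant of minimum norm is

$$f^*=\sum_{u=1}^n\alpha^*_u\,k(x_u,\cdot),\qquad \mathbf K\alpha^*=y. \tag{1}$$

We study mixtures of Gaussian kernels with a power tail: for some $\nu>0$ and $c_0\ge1$,

$$k(x,z)=\int_0^\infty e^{-\xi\|x-z\|^2}w(\xi)\,d\xi,\qquad c_0^{-1}\xi^{-\nu-1}\mathbf 1_{\xi\ge1}\le w(\xi)\le c_0(1+\xi)^{-\nu-1}. \tag{2}$$

Once the data are rescaled by the bandwidth, the Matérn kernel of smoothness $\nu$ is the case $w(\xi)\propto\xi^{-\nu-1}e^{-1/\xi}$. Our subject is the differentiable range $\nu>1$, which contains the standard choices $3/2$ and $5/2$, although the upper bounds hold for all $\nu>0$.

Choose $\Delta\ge2$ so that all pairwise distances are at least $1/\Delta$. Nothing else is assumed about the data. Put

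$$p=\lceil\nu\rceil-1,\qquad D=\binom{d+1+p}{p}=O(d^{\,p}),\qquad \ell=\lceil C_0\log(n\Delta)\rceil, \tag{3}$$

where $C_0$ is a sufficiently large constant. Unless stated otherwise, constants depend only on $\nu$ and $c_0$. The symbols $\lesssim$ and $\tilde O$ hide a factor $\ell^C$, and never a factor depending on $d$. We count operations in exact real arithmetic, and a kernel evaluation costs $O(d)$.

Giri, Belkin and Pandit [11] solve (1) with a lock-free version of EigenPro. Their bound contracts at a rate proportional to $\lambda_{\min}(\mathbf K)$, down to a floor that grows with the delay. Without a ridge this rate can be arbitrarily slow: for $\nu>1$, one pair of points at distance $1/\Delta$ forces $\lambda_{\min}(\mathbf K)=O(\Delta^{-2})$. More processors shorten an epoch, but they leave open how many epochs are needed.

### 1.1 Main contributions

**A preconditioner for arbitrary data:** We construct a change of variables after which the average condition number is at most $\ell^C$, in every dimension (Theorem 1).

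**Convergence analysis:** Lock-free EigenPro in the new variables converges linearly to $f^*$, with no error floor, under bounded sample-independent delays (Theorem 2). The total work is $\tilde O(n^2(d+D+\log\frac1\epsilon))$, and it can be divided among up to $\min\{\sqrt n,n/D\}$ processors.

**Lower bounds:** For Matérn kernels with $1<\nu<2$, block coordinate methods and preconditioners with sparse factors cannot match these bounds, even when each block or column involves almost half of the data (Theorem 3). For $\nu>1$, removing $d$ from the cost would give a nearly quadratic solver for general linear systems (Proposition 1).

Table 1: Guarantees for solving (1), up to logarithms. Here $\omega$ is the matrix multiplication exponent.

| Method | Requirement | Operations |
|---|---|---|
| Direct solver | none | $n^2d+n^\omega$ |
| Low-rank preconditioning [8] | spectrum flat on average after $q$ eigenvalues | $n^2d+q^\omega$ |
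| Sparse Cholesky [22] | elliptic Green's function, regularly spaced points | $n(\log n)^{O(d)}$ |
| This paper | kernel (2), any points | $n^2(d+d^{\,p})$ |

### 1.2 Prior work

**Low-rank preconditioning:** EigenPro [19] and the solvers of [7, 8, 21] neutralize the largest eigenvalues. Dereziński and Sidford [8] obtain nearly $n^2+q^\omega$ time when a power mean of the ratios $\lambda_i/\lambda_{\min}$, $i>q$, is bounded. This condition fails for every $q\le n/4$ when the data consist of $n/2$ well-separated tight pairs.

**Geometric preconditioning:** Sparse inverse factors built from nearby points go back to Vecchia [26], and are used for radial basis functions in [9, 10]. Samplets [12] use local polynomials on a cluster tree. The guarantees of this kind that we know, such as [22], need regularly spaced points and deteriorate exponentially with $d$. For $\nu>1$ we know of no earlier bound that is nearly quadratic in $n$ and polynomial in $d$ on arbitrary data.

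**Random partitions and trees:** We borrow the hashes of [4], the overlapping cells of spill trees [18], and the smooth buckets of [14]. Covariance models on trees are classical [3], and we factor them as in [1]. Davies and Ghahramani [5] proposed preconditioning with an average of inverses of random partition matrices. Our trace bound plays the role of total stretch in Laplacian solvers [15]. The new step is a dimension-free comparison, in both directions, between a smooth kernel and overlapping polynomial tree models (Lemmas 3 and 4).

**Asynchronous SGD:** Our treatment of delays adapts the perturbed iterate method [20, 23], with updates numbered as in [16]. The requirement that writes never overlap comes from [11].

## 2 EigenPro and random trees

### 2.1 Background on preconditioning

Let $B\in\mathbb R^{n\times N}$ have rank $n$, and discard any zero columns. Rescale its columns $b_i$ to $\bar b_i=b_i/\sqrt{b_i^\top\mathbf Kb_i}$, forming $\bar B$, and define

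$$e_i=\sum_u\bar B_{ui}\,k(x_u,\cdot),\qquad \mathbf A=\bar B^\top\mathbf K\bar B,\qquad \bar y=\bar B^\top y,\qquad \pi_i=\frac{b_i^\top\mathbf Kb_i}{\operatorname{tr}(\mathbf KBB^\top)} .$$

The $e_i$ are unit vectors spanning $V=\operatorname{span}\{k(x_u,\cdot)\}$. The equations $\langle e_i,f\rangle=\bar y_i$ form an interpolation problem with kernel matrix $\mathbf A$ and the same solution $f^*$. On $V$,

$$S:=\sum_i\pi_i\,e_i\otimes e_i\succeq\frac1{n\bar\kappa}I,\qquad\text{where}\quad \bar\kappa=\bar\kappa(B):=\frac{\operatorname{tr}(\mathbf KBB^\top)}{n\,\lambda_{\min}(\mathbf KBB^\top)}. \tag{4}$$

Randomized coordinate descent reduces the error by a constant factor every $n\bar\kappa$ steps [17]. Thus the average condition number $\bar\kappa$ counts epochs.

### 2.2 A preconditioner from overlapping trees

**Soft hashes.** Let $\vartheta=1/(\ell(\ell+1))$. Let $\psi$ be the convolution of $\mathbf 1_{[0,1]}$ with the probability density proportional to $(t(\vartheta-t))^{p+2}$ on $[0,\vartheta]$. Then $0\le\psi\le1$, the function $\psi$ is positive exactly on $(0,1+\vartheta)$, and $\sum_{a\in\mathbb Z}\psi(t-a)=1$.

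For each level $j=0,\dots,\ell$, set $\rho_j=2^{-j}/\sqrt\ell$ and draw $\ell$ hashes

$$h(x)=4\langle g,x\rangle/\rho_j+U,\qquad g\sim\mathcal N(0,I_d),\quad U\sim\mathrm{Unif}[0,1].$$

All draws are independent.

**Nodes.** A node $v$ of level $j$ assigns an integer $a_h$ to each hash $h$ of levels $0,\dots,j$. Its weight and point set are

$$\theta_v(x)=\prod_h\psi(h(x)-a_h),\qquad X_v=\{x_u:\theta_v(x_u)>0\}.$$

Empty nodes are discarded. The children of $v$ are the nodes of level $j+1$ that extend it. On the data, the weights of the children sum to $\theta_v$, and the weights of each level sum to 1. The center $c_v$ is the first point of $X_v$. We call this structure a tree, although level 0 may have several nodes.

A tree is *good* if every node $v$ of level $j$ has $X_v$ within distance $\rho_j$ of $c_v$, and $\sum_v|X_v|\le12n$ on every level. Since $\rho_\ell<1/\Delta$, each leaf (node of level $\ell$) $a$ of a good tree holds a single data point, denoted $x_a$. A data point may occupy several leaves.

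**Local polynomials.** A node $v$ of level $j$ carries the kernel

$$k_v(x,z)=\rho_j^{2\nu}\,Q\Big(\frac{x-c_v}{\rho_j},\frac{z-c_v}{\rho_j}\Big),\qquad Q(x,z)=\big(1+\langle x,z\rangle+\|x\|^2\|z\|^2\big)^p, \tag{5}$$

which has rank at most $D$. For leaves $a,b$, let

$$\mathbf L_{ab}=\sum_{v\text{ common ancestor of }a,\,b}k_v(x_a,x_b),$$

where a leaf counts as its own ancestor. The leaf terms make $\mathbf L$ positive definite. Let $R$ copy a vector indexed by the data to the leaves, and define

$$\mathbf Z=R^\top\mathbf L^{-1}R .$$

Draw $\ell$ independent good trees by rejection. Factor each $\mathbf L^{-1}$ as $WW^\top$ using Lemma 5, and let $B$ be the concatenation of the matrices $R^\top W$. Then

$$BB^\top=\mathbf Z_1+\dots+\mathbf Z_\ell,\qquad N\le12n\ell . \tag{6}$$

## 3 Asynchronous EigenPro in the new variables

The matrix $B$ controls the bottom of the spectrum. To tolerate delays we flatten the top, as EigenPro does. Given an integer latency bound $\tau\ge1$, draw a list $\mathsf{nys}$ of $s=\ell\tau$ independent indices from $\pi$. Let $\Psi:\mathbb R^s\to V$ have the corresponding $e_i$ as columns, and set

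$$\lambda=\frac1{8\tau},\qquad M_s=\big(\mathbf A^{(\mathsf{nys},\mathsf{nys})}+s\lambda I\big)^{-1},\qquad P=I-\Psi M_s\Psi^*=\lambda\big(\tfrac1s\Psi\Psi^*+\lambda I\big)^{-1}. \tag{7}$$

The model is $f=P\sum_i\beta_ie_i$. A processor holding a possibly stale copy $\widehat\beta$ draws $i\sim\pi$ and adds to $\beta_i$ the increment

$$c=-\tfrac12\Big(\mathbf A^{(i,\cdot)}\widehat\beta-\mathbf A^{(i,\mathsf{nys})}M_s\widehat z-\bar y_i\Big),\qquad \widehat z=\mathbf A^{(\mathsf{nys},\cdot)}\widehat\beta . \tag{8}$$

Each processor appends its records $(i,c)$ to its own log, and sets a flag once a record is complete. Writes therefore never overlap. Readers scan the logs without locking, so a read may reflect no single moment of the execution. Unlike in [11], all processors share one Nyström sample, and any processor may draw any index.

**Algorithm 1** Asynchronous EigenPro with a tree preconditioner

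> **Require:** data, number of processors $G$, latency bound $\tau$
>
> `Setup`
>
> 1. Build $B$ as in Section 2.2.
> 2. Form $\mathbf A,\bar y,\pi$, dividing rows and columns among the processors.
> 3. Draw $\mathsf{nys}$ and compute $M_s$.
>
> `Iteration` (repeated by every processor in parallel, from $\widehat\beta=0$, $\widehat z=0$)
>
> 4. Add all newly visible records to the private vectors $\widehat\beta$ and $\widehat z$.
> 5. Draw $i\sim\pi$ and compute $c$ by (8).
> 6. Append $(i,c)$ to the processor's own log.
>
> **Output:** $\alpha=\bar B\beta-\bar B^{(\cdot,\mathsf{nys})}M_s\mathbf A^{(\mathsf{nys},\cdot)}\beta$, where $\beta$ sums the first $T$ updates.

## 4 Convergence of the algorithm

Our main result bounds $\bar\kappa$ on every data set.

**Theorem 1** (Dimension-free conditioning)**.** *Let $k$ satisfy (2), and let $x_1,\dots,x_n\in\mathbb R^d$ have pairwise distances at least $1/\Delta$. With probability at least $1-n^{-2}$, the matrix $B$ of Section 2.2 satisfies*

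$$BB^\top\succeq\ell^{-C}\,\mathbf K^{-1},\qquad \operatorname{tr}(\mathbf KBB^\top)\le\ell^C n,$$

*where $C$ depends only on $\nu$ and $c_0$. In particular $\bar\kappa(B)\le\ell^{2C}$. A representation of $B$ can be built in $\tilde O(nd+nD^2)$ expected operations. Multiplying a vector by $B$ or $B^\top$ then takes $\tilde O(nD)$ operations.*

The proof is in Appendix A.1.

**Definition 1** (Latency)**.** Number the updates $t=0,1,\dots$ in the order in which their reads end. Let $J_t$ be the set of earlier updates that update $t$ did not see. The schedule has *latency at most $\tau$* if $J_t\subseteq\{t-\tau,\dots,t-1\}$ for all $t$. It is *oblivious* if, given the setup, the sets $J_t$ are independent of the indices drawn in step 5. We write $f_T$ for the model formed by the first $T$ updates.

**Theorem 2** (Convergence to the interpolant)**.** *Let $B$ have rank $n$. With probability at least $1-n^{-2}$ over the Nyström sample, every oblivious schedule of latency at most $\tau$ satisfies, for all $T$,*

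$$\mathbb E\|f_T-f^*\|_{\mathcal H}^2\le9\tau\exp\Big(-\frac{T}{3n\bar\kappa+24\tau}\Big)\|f^*\|^2_{\mathcal H}. \tag{9}$$

The proof is in Appendix A.3.

**Remark 1** (Why the cells overlap)**.** A sharp cell boundary creates a discontinuity that a smooth kernel cannot dominate. The soft weights remove it. Because the weights are nested, polynomials on different branches glue together without any compatibility condition. This is why the construction tolerates points lying near hyperplanes or other algebraic sets.

**Remark 2** (Ridge regression)**.** Theorem 1 also holds for $\mathbf K+\sigma^2I$, uniformly in $\sigma$, if $\sigma^2$ is added to the kernel of every leaf. The glued matrix in Lemma 3 grows by at most $\sigma^2I$. In Lemma 4, each data point gains an orthogonal feature of length $\sigma$, which is charged to its leaves.

### 4.1 Choice of hyperparameters

The learning rate is always $1/2$, and the remaining parameters are determined by $\nu$, $\ell$ and $\tau$. No eigenvalue of $\mathbf K$ has to be estimated.

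**Corollary 1.** *Under the assumptions of Theorem 1, the setup succeeds with probability at least $1-1/n$. One processor then reaches $\mathbb E\|f_T-f^*\|^2_{\mathcal H}\le\epsilon\|f^*\|^2_{\mathcal H}$ in*

$$\tilde O\big(n^2(d+D+\log\tfrac1\epsilon)\big)$$

*expected operations, setup included. (If $D>n$, use a direct solver.)*

For accuracy $\epsilon=n^{-O(1)}$, this is $\tilde O(n^2d)$ for Matérn-3/2 and $\tilde O(n^2d^2)$ for Matérn-5/2.

### 4.2 Scaling with the number of processors

**Corollary 2.** *Suppose in addition that $G\le\min\{\sqrt n,\,n/D\}$ processors run at speeds within a constant factor of each other, under an oblivious schedule of latency at most $\tau=O(G)$. Then the running time is the bound of Corollary 1 divided by $G$.*

Both corollaries are proved in Appendix A.3. The rate in (9) is unaffected, up to a constant, by any latency $\tau\le n\bar\kappa$. The limit on $G$ comes only from the cost of the two preconditioners and of reading the logs.

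## 5 Lower bounds and limitations

Some columns of our $B$ involve many data points. The next theorem shows that this cannot be avoided. For a subset $X$ of the data, let $\Pi_X$ be the orthogonal projection onto $\operatorname{span}\{k(x,\cdot):x\in X\}$.

**Theorem 3** (Small blocks do not suffice)**.** *Let $k$ be the Matérn kernel with $1<\nu<2$. Let $b\ge1$ be an integer, $n=2^{b+1}$ and $d=b+1$. There is $c=c(\nu,n)>0$ such that, for all sufficiently large $\Delta$, some data set with pairwise distances at least $1/\Delta$ has the following properties.*

1. *Starting from zero, every sequence of exact block coordinate steps on blocks of fewer than $n/2$ points needs at least $c\,\Delta^{(\nu-1)/b}$ steps to halve $\|f-f^*\|_{\mathcal H}$.*
2. *Every $B$ of rank $n$ whose columns each have fewer than $n/2$ nonzero entries satisfies $\bar\kappa(B)\ge c\,\Delta^{2(\nu-1)/b}$.*

The proof is in Appendix A.4. The second statement covers graph Laplacians and factors of Vecchia type, however the neighbors are chosen. The construction is inspired by the exponential finiteness number in Whitney's problem for $C^{1,\omega}$ functions [2].

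**Proposition 1** (The role of the dimension)**.** *Let $k$ satisfy (2) with $\nu>1$. Solving an $n\times n$ linear system of condition number $\kappa$ to relative error $O(\epsilon)$ reduces, in $O(n^2)$ operations, to solving (1) to relative RKHS error $\epsilon$ on $n+1$ points in $\mathbb R^n$, with $\log\Delta=O(\log(n\kappa/\epsilon))$.*

The proof is in Appendix A.5. We do not know whether the factor $d^{\,p}$ is needed in front of $n^2$ when $d$ is small.

Our bounds are asymptotic. The exponent $C$ grows with $\nu$ and has not been optimized. The setup is synchronous, and storing $\mathbf A$ takes $\tilde O(n^2)$ memory. We give no rounding error analysis and report no experiments.

## References

[1] S. Ambikasaran, M. O'Neil, and K. R. Singh. Fast symmetric factorization of hierarchical matrices with applications. arXiv:1405.0223, 2014.

[2] Y. Brudnyi and P. Shvartsman. Whitney's extension problem for multivariate $C^{1,\omega}$-functions. *Trans. Amer. Math. Soc.*, 353, 2001.

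[3] K. C. Chou, A. S. Willsky, and A. Benveniste. Multiscale recursive estimation, data fusion, and regularization. *IEEE Trans. Automat. Control*, 39, 1994.

[4] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

[5] A. Davies and Z. Ghahramani. The random forest kernel and other kernels for big data from random partitions. arXiv:1402.4293, 2014.

[6] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[7] M. Dereziński, C. Musco, and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865, 2024.

[8] M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

[9] A. C. Faul, G. Goodsell, and M. J. D. Powell. A Krylov subspace algorithm for multiquadric interpolation in many dimensions. *IMA J. Numer. Anal.*, 25, 2005.

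[10] C. J. Geoga and M. O'Neil. Linear-cost polyharmonic spline interpolation of arbitrary degree. arXiv:2608.11462, 2026.

[11] V. Giri, M. Belkin, and P. Pandit. Asynchronous kernel ridgeless regression. Manuscript, 2022.

[12] H. Harbrecht and M. Multerer. Samplets: Construction and scattered data compression. *J. Comput. Phys.*, 471, 2022.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] M. Kapralov, N. Nouri, I. Razenshteyn, A. Velingker, and A. Zandieh. Scaling up kernel ridge regression via locality sensitive hashing. *AISTATS*, 2020.

[15] J. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. *STOC*, 2013.

[16] R. Leblond, F. Pedregosa, and S. Lacoste-Julien. ASAGA: Asynchronous parallel SAGA. *AISTATS*, 2017.

[17] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. *Math. Oper. Res.*, 35, 2010.

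[18] T. Liu, A. Moore, A. Gray, and K. Yang. An investigation of practical approximate nearest neighbor algorithms. *NIPS*, 2004.

[19] S. Ma and M. Belkin. Kernel machines that adapt to GPUs for effective large batch training. *MLSys*, 2019.

[20] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27, 2017.

[21] P. Rathore, Z. Frangella, J. Yang, M. Dereziński, and M. Udell. Have ASkotch: A neat solution for large-scale kernel ridge regression. arXiv:2407.10070, 2024.

[22] F. Schäfer, M. Katzfuss, and H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM J. Sci. Comput.*, 43, 2021.

[23] S. U. Stich and S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *J. Mach. Learn. Res.*, 21, 2020.

[24] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

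[25] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[26] A. V. Vecchia. Estimation and model identification for continuous spatial processes. *J. Roy. Statist. Soc. B*, 50, 1988.

## A Proofs

We use the matrix Chernoff bounds [25, Theorem 1.1]. Let $Y$ be a sum of independent random $n\times n$ matrices, each between $0$ and $\varrho I$. If $\mu_-$ and $\mu_+$ are the extreme eigenvalues of $\mathbb EY$, then

$$\Pr[\lambda_{\min}(Y)\le\tfrac12\mu_-]\le ne^{-\mu_-/(8\varrho)},\qquad \Pr[\lambda_{\max}(Y)\ge\tfrac32\mu_+]\le ne^{-\mu_+/(12\varrho)}. \tag{10}$$

Write $\Gamma_\xi$ for the matrix with entries $e^{-\xi\|x_u-x_{u'}\|^2}$. When $\xi\ge\Delta^2\log(2n)$, its off-diagonal entries are at most $1/(2n)$, so $\Gamma_\xi\succeq I/2$. By (2), for $C_0$ large enough,

$$\lambda_{\min}(\mathbf K)\ge\frac{(\Delta^2\log 2n)^{-\nu}}{2c_0\nu}\ge n(2/3)^{2\ell}. \tag{11}$$

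For points $z_u$ and real weights $\mu_u$, define the tensors $m_{r,l}=\sum_u\mu_u\|z_u\|^{2l}z_u^{\otimes r}$. The multinomial theorem gives

$$Q[\mu]:=\sum_{u,u'}\mu_u\mu_{u'}Q(z_u,z_{u'})=\sum_{r+l\le p}c_{r,l}\|m_{r,l}\|^2,\qquad 1\le c_{r,l}\le3^p. \tag{12}$$

### A.1 Proof of Theorem 1

*Proof.* For a good tree, glue the node kernels into the $n\times n$ matrix

$$\mathbf K^{\rm tree}_{uu'}=\sum_v\theta_v(x_u)\,\theta_v(x_{u'})\,k_v(x_u,x_{u'}).$$

Let $E_{ua}=\theta_a(x_u)$ for each data point $u$ and leaf $a$. The weights of the leaves below $v$ sum to $\theta_v$, so $ER=I$ and $E\mathbf LE^\top=\mathbf K^{\rm tree}$. In particular $\mathbf K^{\rm tree}$ is positive definite. For any $\alpha,y\in\mathbb R^n$, Cauchy–Schwarz gives

$$(\alpha^\top y)^2=\big((E^\top\alpha)^\top Ry\big)^2\le(\alpha^\top\mathbf K^{\rm tree}\alpha)(y^\top\mathbf Zy).$$

Taking $\alpha=(\mathbf K^{\rm tree})^{-1}y$ shows that $\mathbf Z\succeq(\mathbf K^{\rm tree})^{-1}$.

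By Lemma 3, $\mathbb E[\mathbf K^{\rm tree}\mid\text{good}]\preceq\gamma\mathbf K$ for some $\gamma\lesssim1$. Put

$$Y=\big(I+\gamma^{-1}\mathbf K^{-1/2}\mathbf K^{\rm tree}\mathbf K^{-1/2}\big)^{-1}.$$

Then $0\preceq Y\preceq I$ and $Y\preceq\gamma\,\mathbf K^{1/2}\mathbf Z\mathbf K^{1/2}$. Matrix inversion is operator convex [6], so $\mathbb E[Y\mid\text{good}]\succeq I/2$.

By (10), the sum of $Y$ over the $\ell$ trees is at least $(\ell/4)I\succeq I$, except with probability $ne^{-\ell/16}\le n^{-2}$. On this event (6) gives $BB^\top\succeq\gamma^{-1}\mathbf K^{-1}$.

The trace bound is Lemma 4 summed over the trees. The operation counts follow from Lemmas 1 and 5. □

### A.2 Results for a single tree

**Lemma 1** (Good trees)**.** *A tree is good with probability at least $1/2$. It can be built and tested, or rejected, in $\tilde O(nd)$ operations.*

*Proof.* For one hash, the expected number of integers $a$ with $\psi(h(x)-a)>0$ is $1+\vartheta$. By independence, the expected value of $\sum_v|X_v|$ on the last level is $n(1+\vartheta)^{\ell(\ell+1)}\le en$. This sum is nondecreasing in the level. By Markov's inequality it exceeds $12n$ with probability less than $1/4$.

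Two points in a common node of level $j$ satisfy $|h(x)-h(z)|<2$ for all $\ell$ hashes of that level. If $\|x-z\|>\rho_j$, each of these events requires a standard normal variable to lie in $(-\frac12,\frac12)$, which has probability less than $1/2$. The radius condition therefore fails with probability at most $n^2(\ell+1)2^{-\ell}\le1/4$.

To build the tree, apply the hashes one at a time and group the points by sorting. Each hash at most doubles the count $\sum_v|X_v|$, and we stop if it exceeds $12n$. Testing the radii costs $O(nd)$ per level. □

**Lemma 2** (Gaussians dominate local polynomials)**.** *For at most $n$ points $z_u$ in the unit ball of $\mathbb R^d$, and any weights $\mu$,*

$$Q[\mu]\lesssim\int_{1/\ell}^\infty e^{-\xi/2}\sum_{u,u'}\mu_u\mu_{u'}e^{-\xi\|z_u-z_{u'}\|^2}\,d\xi+n(2/3)^{2\ell}\|\mu\|^2 .$$

*Proof.* We first approximate $t^l$, for $0\le l\le p$ and $t\in[0,1]$, by a Laplace transform. The Laguerre polynomials satisfy $|L_i(\xi)|\le e^{\xi/2}$ for $\xi\ge0$ [24, (7.21.3)]. Moreover, for every integer $q\ge0$,

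$$\int_0^\infty e^{-\xi t}e^{-\xi}L_i(\xi)\,d\xi=\frac{t^i}{(1+t)^{i+1}},\qquad t^q=\sum_{i\ge0}\binom iq\frac{t^i}{(1+t)^{i+1}} .$$

Applying the second identity to each term of the power series of $t^le^{t/\ell}$ gives

$$t^le^{t/\ell}=\sum_{i\ge0}b_i\frac{t^i}{(1+t)^{i+1}},\qquad 0\le b_i=\sum_{q\ge0}\frac1{\ell^q\,q!}\binom i{l+q}\le(1+i)^pe^{i/\ell}.$$

Since $t/(1+t)\le1/2$ and $e^{1/\ell}\le1.2$, the terms with $i\ge\ell$ sum to at most $C(2/3)^\ell$. Drop them and multiply by $e^{-t/\ell}$. With $\phi_l(\xi+1/\ell)=e^{-\xi}\sum_{i<\ell}b_iL_i(\xi)$, we obtain

$$\Big|t^l-\int_{1/\ell}^\infty\phi_l(\xi)e^{-\xi t}d\xi\Big|\le C(2/3)^\ell,\qquad|\phi_l(\xi)|\le C\ell^{p+1}e^{-\xi/2}. \tag{13}$$

Let $M_r(\xi)=\sum_u\mu_ue^{-\xi\|z_u\|^2}z_u^{\otimes r}$. Use (13) at $t=\|z_u\|^2$, followed by Cauchy–Schwarz:

$$\|m_{r,l}\|^2\le2\Big\|\int_{1/\ell}^\infty\phi_lM_r\,d\xi\Big\|^2+C(2/3)^{2\ell}\|\mu\|_1^2\lesssim\int_{1/\ell}^\infty e^{-\xi/2}\|M_r(\xi)\|^2d\xi+n(2/3)^{2\ell}\|\mu\|^2 .$$

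Expanding $e^{2\xi\langle z,z'\rangle}$ gives

$$\sum_{u,u'}\mu_u\mu_{u'}e^{-\xi\|z_u-z_{u'}\|^2}=\sum_{r\ge0}\frac{(2\xi)^r}{r!}\|M_r(\xi)\|^2 .$$

For $\xi\ge1/\ell$ and $r\le p$, it follows that $\|M_r(\xi)\|^2$ is at most $p!\,\ell^p$ times the left side. Summing in (12) proves the lemma. □

**Lemma 3** (The kernel dominates the average tree)**.** *There is $\gamma\lesssim1$ such that $\mathbb E[\mathbf K^{\rm tree}\mid\mathrm{good}]\preceq\gamma\mathbf K$.*

*Proof.* Let $(\Theta_j)_{uu'}=\sum_v\theta_v(x_u)\theta_v(x_{u'})$, where $v$ ranges over level $j$. In a good tree, apply Lemma 2 at every node, to the points $(x_u-c_v)/\rho_j$ with $x_u\in X_v$ and the weights $\mu_u\theta_v(x_u)$.

On each level $\sum_v\theta_v^2\le1$, so (11) bounds the remainder terms of that level by $\mu^\top\mathbf K\mu$. Rescale $\xi$ by $\rho_j^2$ and note that $1/(\ell\rho_j^2)\ge1$. With $\circ$ denoting the entrywise product, we get

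$$\mu^\top\mathbf K^{\rm tree}\mu\lesssim\mu^\top\mathbf K\mu+\sum_{j=0}^\ell\rho_j^{2\nu+2}\int_1^\infty e^{-\rho_j^2\xi/2}\,\mu^\top(\Theta_j\circ\Gamma_\xi)\mu\,d\xi . \tag{14}$$

The right side is nonnegative for every tree, good or not. By Lemma 1, it suffices to bound its unconditional expectation.

For one hash of level $i$, average first over $U$ and then over $g$:

$$\mathbb E\sum_{a\in\mathbb Z}\psi(h(x)-a)\psi(h(z)-a)=\frac1{2\pi}\int_{\mathbb R}|\widehat\psi(\zeta)|^2\,e^{-8\zeta^2\|x-z\|^2/\rho_i^2}\,d\zeta .$$

The measure $|\widehat\psi|^2d\zeta/2\pi$ has mass $m_0=\int\psi^2\in[\frac12,1]$. If $\zeta$ is drawn from its normalization, Plancherel's theorem gives

$$\mathbb E\,\zeta^{2(p+2)}=\|\psi^{(p+2)}\|_2^2/m_0\le C\vartheta^{-2(p+2)} .$$

The hashes are independent, so

$$\mathbb E[\Theta_j\circ\Gamma_\xi]=m_0^{\ell(j+1)}\,\mathbb E\,\Gamma_{\xi+\Xi_j}\preceq\mathbb E\,\Gamma_{\xi+\Xi_j},$$

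where $\Xi_j$ is a sum of independent terms $8\zeta^2/\rho_i^2$, one for each hash of level $i\le j$. By Minkowski's inequality, $\rho_j^2\Xi_j$ has $L^{p+2}$ norm at most $C\ell\vartheta^{-2}$. Since $\nu+1\le p+2$, this yields $\mathbb E(1+\rho_j^2\Xi_j)^{\nu+1}\lesssim1$.

For all $\xi,\Xi\ge0$ and $\rho>0$,

$$\rho^{2\nu+2}e^{-\rho^2\xi/2}\le C(1+\rho^2\Xi)^{\nu+1}(\xi+\Xi)^{-\nu-1}.$$

The expectation of the $j$th term of (14) is therefore at most

$$C\,\mathbb E(1+\rho_j^2\Xi_j)^{\nu+1}\int_1^\infty\xi^{-\nu-1}\mu^\top\Gamma_\xi\mu\,d\xi\lesssim\mu^\top\mathbf K\mu,$$

by the lower bound in (2). There are $\ell+1$ such terms. □

**Lemma 4** (Trace bound)**.** *Every good tree satisfies $\operatorname{tr}(\mathbf K\mathbf Z)\lesssim n$.*

*Proof.* We write the features of $k$ as telescoping sums of Taylor polynomials along the tree.

Let $\Lambda=\int\mathcal N(0,2\xi I_d)\,w(\xi)\,d\xi$, and regard the complex space $L^2(\Lambda)$ as a real Hilbert space. The functions $\omega\mapsto e^{\mathrm i\langle\omega,x\rangle}$ have inner products $k(x,z)$. Let $E_q$ be the Taylor polynomial of degree $q$ of the exponential, and set

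$$T_c(x)=e^{\mathrm i\langle\omega,c\rangle}E_p(\mathrm i\langle\omega,x-c\rangle).$$

This function of $\omega$ lies in $L^2(\Lambda)$ because $p<\nu$. Define $\delta_v=T_{c_v}$ on level 0, and $\delta_v=T_{c_v}-T_{c_{v'}}$ if $v$ has parent $v'$. A leaf $a$ has center $x_a$, so

$$e^{\mathrm i\langle\omega,x_a\rangle}=\sum_{v\text{ ancestor of }a}\delta_v(x_a). \tag{15}$$

We claim that, for every node $v$ and all real weights $\mu$,

$$\Big\|\sum_a\mu_a\delta_v(x_a)\Big\|^2\lesssim\sum_{a,b}\mu_a\mu_b\,k_v(x_a,x_b). \tag{16}$$

Translate so that $c_v=0$. Let $\rho$ be the radius of the level of $v$, and put $z_a=x_a/\rho$. The right side of (16) is then $\rho^{2\nu}Q[\mu]$.

For $r\le p$, let $q_r(\omega)=\sum_a\mu_a\langle\omega,x_a\rangle^r$. Fix $\xi$ and take $\omega\sim\mathcal N(0,2\xi I_d)$. By Wick's formula, $\mathbb Eq_r^2$ equals $(2\xi\rho^2)^r$ times a combination of the numbers $\|m_{r-2l,l}\|^2$, with coefficients depending only on $r$ and $l$. Gaussian hypercontractivity gives $(\mathbb Eq^4)^{1/2}\le3^r\,\mathbb Eq^2$ for every polynomial $q$ of degree at most $r$ [13, Chapter 5]. Together with (12),

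$$(\mathbb Eq_r^4)^{1/2}\le C(\xi\rho^2)^r\,Q[\mu]. \tag{17}$$

On level 0 we have $\sum_a\mu_a\delta_v(x_a)=\sum_{r\le p}\mathrm i^rq_r/r!$. Integrating (17) against $w$ bounds the left side of (16) by $CQ[\mu]$. This suffices, since $\rho_0^{-2\nu}=\ell^\nu$.

On the other levels, let $c'$ be the parent's center, so that $\|c'\|\le2\rho$, and put $t=\langle\omega,c'\rangle$. The identity $E_p(A+A')=\sum_{r\le p}A^rE_{p-r}(A')/r!$ gives

$$\sum_a\mu_a\delta_v(x_a)=\sum_{r\le p}\frac{\mathrm i^rq_r}{r!}\Big(1-e^{\mathrm it}E_{p-r}(-\mathrm it)\Big).$$

The bracket has modulus at most $2\min\{|t|^{p-r},|t|^{p-r+1}\}$, and $t$ is a centered Gaussian of variance at most $8\xi\rho^2$. By Cauchy–Schwarz and (17), the left side of (16) is at most

$$C\,Q[\mu]\int_0^\infty\min\{(\xi\rho^2)^p,(\xi\rho^2)^{p+1}\}\,w(\xi)\,d\xi .$$

Split the integral at $\xi=\rho^{-2}$. Since $p<\nu\le p+1$, the upper bound in (2) shows that it is at most $C\rho^{2\nu}\log(2+\rho^{-2})\lesssim\rho^{2\nu}$. This proves (16).

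Let $N_v$ be the number of leaves below $v$. Write the contribution of $v$ to $\mathbf L$ as $F_vF_v^\top$, where $F_v$ has at most $N_v$ columns. By (16), the map $\mu\mapsto\sum_{a\text{ below }v}\mu_a\delta_v(x_a)$ factors as $O_vF_v^\top$ with $\|O_v\|^2\lesssim1$. Hence $\|O_v\|_F^2\lesssim N_v$.

Concatenate these matrices into $F$ and $O$. Then $\mathbf L=FF^\top$, and (15) gives $R\mathbf KR^\top=FO^*OF^\top$. Since $F^\top(FF^\top)^{-1}F$ is an orthogonal projection,

$$\operatorname{tr}(\mathbf K\mathbf Z)=\operatorname{tr}\big(OF^\top(FF^\top)^{-1}FO^*\big)\le\|O\|_F^2\lesssim\sum_vN_v\le12n(\ell+1).\qquad\square$$

**Lemma 5** (Factorization)**.** *For a good tree, a representation of a matrix $W$ with $WW^\top=\mathbf L^{-1}$ can be computed in $\tilde O(nd+nD^2)$ operations. Both $W$ and $W^\top$ can be applied in $\tilde O(nD)$ operations.*

*Proof.* Let $\mathbf L_j$ collect the contributions of levels $j,\dots,\ell$. We construct $W_j$, block diagonal over the nodes of level $j$, with $W_j^\top\mathbf L_jW_j=I$. Start with $W_\ell=\rho_\ell^{-\nu}I$.

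Given $W_{j+1}$, write the contribution of a node $v$ of level $j$ as $F_vF_v^\top$, now using the $D$ monomial features of (5). Then $W_{j+1}^\top\mathbf L_jW_{j+1}$ is block diagonal with blocks $I+V_vV_v^\top$, where $V_v$ is the $N_v\times D$ block of $W_{j+1}^\top F_v$.

Compute a thin QR factorization $V_v=UH$ and a Cholesky factorization $I+HH^\top=JJ^\top$. The matrix $X_v'=I+U(J^{-\top}-I)U^\top$ satisfies $X_v'^\top(I+V_vV_v^\top)X_v'=I$. Set $W_j=W_{j+1}\bigoplus_vX_v'$, and finally $W=W_0$.

Applying $X'_v$ costs $O(N_vD)$, so forming and factoring $V_v$ costs $O(N_vd+\ell N_vD^2)$. On each level $\sum_vN_v\le12n$. □

### A.3 Proof of Theorem 2 and its corollaries

*Proof of Theorem 2.* All operators act on the $n$-dimensional space $V$. Apply (10) to the $s$ matrices

$$\tfrac1s(S+\lambda I)^{-1/2}(e_i\otimes e_i+\lambda I)(S+\lambda I)^{-1/2},\qquad i\in\mathsf{nys}.$$

Their expected sum is $I$, and each has norm at most $(1+8\tau)/s\le9/\ell$. Except with probability $2ne^{-\ell/108}\le n^{-2}$, we obtain

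$$\tfrac12(S+\lambda I)\preceq\lambda P^{-1}\preceq\tfrac32(S+\lambda I).$$

By (4), the operator $\Sigma=P^{1/2}SP^{1/2}$ then satisfies

$$2\sigma I\preceq\Sigma\preceq\frac1{4\tau}I,\qquad \sigma:=\frac1{3n\bar\kappa+24\tau}. \tag{18}$$

Condition on the setup and the schedule. Let $\widehat f_t$ be the model read by update $t$, and let $i_t$ be the index it draws. Equation (8) says that

$$f_{t+1}=f_t-\tfrac12\langle e_{i_t},\widehat f_t-f^*\rangle Pe_{i_t}.$$

Put $g_t=P^{-1/2}(f_t-f^*)$, define $\widehat g_t$ in the same way, and let $z_t=P^{1/2}e_{i_t}$ and $v_t=\langle z_t,\widehat g_t\rangle z_t$. Then

$$g_{t+1}=g_t-\tfrac12v_t,\qquad\widehat g_t=g_t+\tfrac12\sum_{r\in J_t}v_r .$$

Write $\|g\|_\Sigma^2=\langle g,\Sigma g\rangle$ and $h_t=\mathbb E\|\widehat g_t\|_\Sigma^2$, with $h_t=0$ for $t<0$. Given the earlier indices, $v_t$ has mean $\Sigma\widehat g_t$. Also $\mathbb E\|v_t\|^2\le h_t$, because $\|z_t\|\le1$. Expanding the square and polarizing $\langle g_t,\Sigma\widehat g_t\rangle$ gives

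$$\mathbb E\|g_{t+1}\|^2\le(1-\sigma)\,\mathbb E\|g_t\|^2-\tfrac14h_t+\tfrac12\mathbb E\|\widehat g_t-g_t\|^2_\Sigma . \tag{19}$$

Split each $v_r$ into its conditional mean and a martingale difference. The differences are orthogonal in expectation, so (18) gives

$$\mathbb E\Big\|\sum_{r\in J_t}v_r\Big\|^2\le2\sum_{r\in J_t}h_r+2\tau\sum_{r\in J_t}\mathbb E\|\Sigma\widehat g_r\|^2\le\frac52\sum_{r=t-\tau}^{t-1}h_r .$$

The last term of (19) is therefore at most $\frac5{64\tau}\sum_{r=t-\tau}^{t-1}h_r$.

Now unroll (19) up to time $T$. Since $(1-\sigma)^{-\tau}\le2$, the total coefficient of each $h_r$ is at most $(1-\sigma)^{T-1-r}(-\frac14+\frac{10}{64})<0$. Hence $\mathbb E\|g_T\|^2\le e^{-\sigma T}\|g_0\|^2$. The bounds $I\preceq P^{-1}\preceq9\tau I$ turn this into (9). □

*Proof of Corollaries 1 and 2.* The two failure probabilities sum to at most $1/n$. For one processor take $\tau=1$. If $D>n$, a direct solver costs $O(n^2d+n^3)$, which is within the bound, so assume $D\le n$.

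Forming $\mathbf K$ costs $O(n^2d)$. Forming $\mathbf A$ takes $n+N$ products with $B^\top$, at total cost $\tilde O(n^2D)$. Both tasks divide evenly among the processors. The trees, their factors and $M_s$ cost $\tilde O(nd+nD^2+\tau^3)$. This is $\tilde O(n^2(d+D)/G)$ even if one processor does it all.

By Theorems 1 and 2, $T=\tilde O(n\log\frac2\epsilon)$ updates suffice. Each costs $O(N+s^2)=\tilde O(n)$, and no processor waits. Each processor also incorporates every record at cost $O(s)$. This adds $\tilde O(TG)=\tilde O(Tn/G)$ to its time. □

### A.4 Proof of Theorem 3

*Proof.* In this proof constants may depend on $\nu$ and $n$. Put $\gamma=\nu-1$. The space $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Sobolev embedding and scaling give

$$\|\nabla f(x)-\nabla f(z)\|\le C\|x-z\|^\gamma\|f\|_{\mathcal H},\qquad\|F(\cdot/h)\|_{\mathcal H}\le C_Fh^{-\nu}\quad(F\in C_c^\infty,\ 0<h\le1). \tag{20}$$

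**The data.** Let $\eta=\Delta^{-\gamma/b}$ and $h_i=\eta^{(b+1-i)/\gamma}$ for $1\le i\le b+1$, so that $h_1=1/\Delta$. Let $\mathsf e_0,\dots,\mathsf e_b$ be the coordinate vectors. For each $a\in\{0,1\}^b$, take the two points

$$x_a=\Big(\sum_{i=1}^ba_ih_i\Big)\mathsf e_0,\qquad x'_a=x_a+h_1\sum_{i=1}^b\eta^{i-1}a_1\cdots a_{i-1}\,\mathsf e_i .$$

For small $\eta$, all pairwise distances are at least $h_1$. The target is $h_1$ at $x'_{1\cdots1}$ and zero at every other point.

**The interpolant has large norm.** Consider the functional

$$\mathcal L(f)=\sum_a(-1)^{a_1+\dots+a_b}\,\frac{f(x'_a)-f(x_a)}{h_1}.$$

If $\|f\|_{\mathcal H}\le1$, then by (20) each quotient equals $\sum_i\eta^{i-1}a_1\cdots a_{i-1}\partial_if(x_a)+O(h_1^\gamma)$. The coefficient of $\partial_if(x_a)$ does not depend on $a_i$. In the $i$th term we can therefore pair the strings that differ only in bit $i$, which gives

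$$|\mathcal L(f)|\le Ch_1^\gamma+C\sum_i\eta^{i-1}h_i^\gamma\le C\eta^b .$$

Since $|\mathcal L(f^*)|=1$, we have $\|f^*\|_{\mathcal H}\ge c\,\eta^{-b}$.

**Omitting one point makes the norm much smaller.** Fix a smooth function $\chi$ equal to 1 on the ball of radius $1/8$ and to 0 outside the ball of radius $1/4$. For $1\le i\le b$ and a suffix $\sigma\in\{0,1\}^{b-i}$, define

$$F_{i,\sigma}(x)=\eta^{1-i}\,\langle x,\mathsf e_i\rangle\,\chi\big((x-x_{0^i\sigma})/h_{i+1}\big).$$

By (20), $\|F_{i,\sigma}\|_{\mathcal H}\le C\eta^{1-i}h_{i+1}^{-\gamma}=C\eta^{1-b}$.

For small $\eta$, the data points with suffix $\sigma$ lie within $4h_i\le h_{i+1}/8$ of $x_{0^i\sigma}$. All other data points are at distance at least $h_{i+1}/2$. Thus $F_{i,\sigma}$ equals $h_1$ at $x'_{1^{i-1}0\sigma}$ and at $x'_{1^i\sigma}$, and it vanishes on the rest of the data.

Any string $a$ reaches $1\cdots1$ in at most $b$ moves, each turning the first zero into a one. Each move corresponds to one function $F_{i,\sigma}$. The alternating sum of these functions, with the last one taken positive, matches the targets everywhere except at $x'_a$.

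A set $X$ of fewer than $n/2$ points omits some $x'_a$, and $\Pi_Xf^*$ is the interpolant of minimum norm on $X$. Therefore

$$\|\Pi_Xf^*\|_{\mathcal H}\le C\eta^{1-b}\le C\eta\,\|f^*\|_{\mathcal H}. \tag{21}$$

**Conclusion.** An exact block step is $f\leftarrow(I-\Pi_X)f+\Pi_Xf^*$. By (21), after $T$ steps $\|f\|_{\mathcal H}\le CT\eta\|f^*\|_{\mathcal H}$, which proves the first statement.

If the columns of $B$ are sparse as stated, (21) gives $|\langle e_i,f^*\rangle|\le C\eta\|f^*\|_{\mathcal H}$ for all $i$. Then (4) gives $1/(n\bar\kappa)\le C\eta^2$, which proves the second. □

### A.5 Proof of Proposition 1

*Proof.* Let the system be $Hz=b$, scaled so that the singular values of $H$ lie in $[1,\kappa]$, and let $\epsilon\le1/2$. Put $\gamma=\min\{1,\nu-1\}/2$. From $|e^{-t}-1+t|\le t^{1+\gamma}$ and (2),

$$k(x,z)=k(0,0)-c_1\|x-z\|^2+O(\|x-z\|^{2+2\gamma}),\qquad c_1=\int\xi\,w(\xi)\,d\xi .$$

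Take $x_0=0$, and let $x_u$ be $h$ times the $u$th row of $H$. These points are at mutual distance at least $h$. The basis

$$\frac{k(x_0,\cdot)}{\sqrt{k(0,0)}},\qquad\frac{k(x_u,\cdot)-k(x_0,\cdot)}{h\sqrt{2c_1}}\quad(1\le u\le n)$$

has Gram matrix $\operatorname{diag}(1,HH^\top)+\mathcal E$. The entries of $\mathcal E$ are $O(h\kappa^2+h^{2\gamma}\kappa^{2+2\gamma})$, so $h=(\epsilon/(n\kappa))^C$ ensures $\|\mathcal E\|\le\epsilon$.

Choose the targets $y_0=0$ and $y_u=h\sqrt{2c_1}\,b_u$. The coordinates of $f^*$ in this basis solve the Gram system with right side $(0,b)$, and the RKHS norm is the Gram norm. Since $HH^\top\succeq I$, the last $n$ coordinates $\beta$ of an $\epsilon$-accurate interpolant approximate $(HH^\top)^{-1}b$ to relative error $O(\epsilon)$ in the $HH^\top$ norm. Equivalently, $\|H^\top\beta-H^{-1}b\|\le O(\epsilon)\|H^{-1}b\|$. □
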